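# Local Generation Bias on the Hypercube: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models can draw each symbol of a text correctly and still violate the rule that links the symbols. Lu et al. (2025) support their explanation of this behavior with a theorem: on pairwise independent bits, early training drives the Local Dependency Ratio (LDR) of a wide two-layer ReLU denoiser to one. We show that this theorem is false in its stated generality, by a counterexample at very low noise. We then give a short, self-contained proof of its entire conclusion in two settings. The first is every pairwise independent distribution at signal-to-noise ratio at most one. The second is every three-wise independent distribution at every noise level, including all parity rules on four or more bits. Our training-time threshold does not depend on the width. The proof rests on one observation: a neuron's growth rate is its normalized weight on the target coordinate times the probability that it is active.

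## 1 Introduction

A diffusion model generates samples by repeatedly applying a learned denoiser to Gaussian noise (Ho et al., 2020). If each output coordinate of the denoiser reads only the matching input coordinate, the generated coordinates are independent, and a rule such as parity is lost. Lu et al. (2025) call the tendency toward such denoisers *local generation bias* and measure it by the LDR. Their main result, Theorem 5.3, asserts that pairwise independence of the data pushes the LDR arbitrarily close to one under the surrogate dynamics of early training. We revisit the following question.

***Which property of the data forces the denoiser to become local, and how directly can this be proved?***

Neurons grow exponentially under these dynamics, so the fastest ones determine the network. Gaussian integration by parts turns the growth rate into a halfspace probability. The theorem then reduces to one inequality, which says that a neuron grows fastest when it ignores all other coordinates.

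This inequality does not follow from pairwise independence alone, and neither does the theorem. **We therefore do not prove Theorem 5.3 as printed. We refute it, and prove its full conclusion under either of two additional conditions.** Our contributions are as follows.

**A Short Proof:** We bound the halfspace probability by a quadratic, and then bound the Jacobian row by row. We do not need to locate the optimal bias, prove it unique, or show that any direction is invariant.

**A Uniform Conclusion:** One time threshold serves all large widths, all initialization scales and all regions.

**A Counterexample:** At the first noise level of the standard DDPM schedule, an explicit pairwise independent distribution keeps the LDR bounded away from one. Some additional hypothesis is thus unavoidable.

## 2 Related Work

**Local Generation Bias.** The closest work is Lu et al. (2025), and we know of no other proof or correction of their theorem. We keep their plan of comparing fast and slow neurons through a monotone growth rate, and reprove every fact that we use. On related questions, Wang et al. (2026) study experimentally when diffusion models acquire parity rules. Bardone et al. (2026) show, in a different model, that denoisers learn pairwise statistics before higher-order ones.

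**Training from Small Initialization.** Describing early training by a correlation function on the sphere goes back to Maennel et al. (2018). It is developed by Lyu et al. (2021), Boursier & Flammarion (2024) and Kumar & Haupt (2024). The conservation of balance between layers is standard (Du et al., 2018). Chizat & Bach (2018) use a fully supported initialization to reach globally optimal directions, as we do.

**Stein's Identity and Limited Independence.** Gaussian integration by parts (Stein, 1981) is a familiar tool for denoising losses; see Wang (2026) for a recent treatment. Polynomial majorants are the standard way to bound probabilities under limited independence (Benjamini et al., 2012). The distribution in our counterexample is also classical. It maximizes the probability of the all-minus string among pairwise independent uniform bits (see their Proposition 25).

## 3 Notations

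We write $[d]=\{1,\dots,d\}$, $x^{(i)}$ for the $i$-th coordinate of $x$, and $e_i$ for the $i$-th basis vector. When an index $i$ is fixed, $w_\perp=w-w^{(i)}e_i$ and $\nabla_\perp f=(\nabla f)_\perp$. The unit sphere of $\mathbb R^{d+1}$ is $S^d$, and $\sigma(u)=\max(u,0)$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

## 4 Early Training on the Hypercube

### 4.1 Preliminaries

**Data.** We use the setting of Lu et al. (2025). Fix a diffusion step with $0<\bar\alpha_t<1$, and put $\alpha=\sqrt{\bar\alpha_t}$ and $\nu=\sqrt{1-\bar\alpha_t}$. The input is
$$x=\alpha x_0+\nu\xi,$$
where $x_0\sim p_0$ lies in $\{\pm1\}^d$ and $\xi\sim\mathcal N(0,I_d)$ is independent of $x_0$.

**Network and training.** Each output coordinate has its own $m$ neurons:
$$s^{(i)}_\theta(x)=\sum_{j\in[m]}a_{i,j}\,\sigma(w_{i,j}^\top x+b_{i,j}).$$
Neurons are initialized independently. For each one, we draw $w\sim\mathcal N(0,\sigma_{init}^2I_d)$, $b\sim\mathcal N(0,\sigma_{init}^2r^2)$ and a uniform sign $\eta$ independently, and set $a=\eta\|(w,b)\|$. Here $\sigma_{init},r>0$. The parameters $\theta(\tau)$ follow gradient flow on the surrogate loss
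$$\tilde{\mathcal L}(\theta)=-2\,\mathbb E\big[s_\theta(x)^\top\mathbb E[\xi\mid x]\big]=-2\,\mathbb E\big[s_\theta(x)^\top\xi\big].$$
Like the original theorem, all our statements concern this surrogate flow.

**Local Dependency Ratio.** For a nonempty region $\mathcal R\subseteq[d]$,
$$LDR(\theta,\mathcal R)=\mathbb E_x\left[\frac{\sum_{i\in\mathcal R}\sum_{k\in\mathcal R}\big(\partial_ks_\theta^{(i)}(x)\big)^2}{\sum_{i\in\mathcal R}\|\nabla s_\theta^{(i)}(x)\|^2}\right].$$
Our results hold whichever value in $[0,1]$ is assigned to $0/0$.

### 4.2 Enough Noise or Enough Independence Forces High LDR

The original theorem makes one assumption on the data.

**Assumption 4.1.** Under $p_0$, the coordinates are uniform on $\{\pm1\}$ and pairwise independent.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds, together with at least one of the following:*

*(a) $\bar\alpha_t\le 1/2$;*

*(b) any three distinct coordinates of $x_0$ are independent.*

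*Then for every $c\in(0,1)$ there is a time $t_c$, independent of $m$ and $\sigma_{init}$, such that, with probability tending to one as $m\to\infty$,*
$$LDR(\theta(\tau),\mathcal R)>1-c\qquad\text{for all }\tau>t_c\text{ and all nonempty }\mathcal R\subseteq[d].$$

Thus, for any desired confidence, the bound holds at all widths above some $M_c$. Condition (b) covers the uniform distribution on $\{\prod_{i\in I}x_0^{(i)}=1\}$ whenever $|I|\ge4$. This includes the parity rules of lengths 8 and 16 in the experiments of Lu et al. The proof is in Appendix A.1.

### 4.3 Pairwise Independence Alone Is Not Enough

For odd $d$, define $p_0^\star$ as follows. With probability $1/(d+1)$, output $(-1,\dots,-1)$. Otherwise, output a uniformly random vertex whose coordinates sum to $1$.

**Theorem 4.3.** *The distribution $p_0^\star$ satisfies Assumption 4.1. Let $\bar\alpha_t=1-10^{-4}$, and let $d$ be odd and sufficiently large. Then there is $c\in(0,1)$ such that, with probability tending to one as $m\to\infty$,*
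$$LDR(\theta(\tau),\{1\})\le1-c\qquad\text{for all sufficiently large }\tau.$$

This contradicts Theorem 5.3 of Lu et al., even if its time threshold may depend on the width and on the initialization. Under $p_0^\star$ the coordinate sum is nearly always $1$, so a neuron can use this sum in place of part of its bias. At very low noise, the substitution increases its growth rate. The proof is in Appendix A.2.

## 5 Discussion

**Where does the original argument need more than pairwise independence?** Appendix A.2 of Lu et al. uses the identity
$$\mathbb E\big[(w_\perp^\top x+b)^2\mid x_0^{(i)}\big]=\|w_\perp\|^2+b^2.$$
The left side involves third moments of $p_0$. Under Assumption 4.1, the identity holds for all $i,w,b$ exactly when condition (b) holds. So (b) is a hypothesis that the original proof already uses. The Jensen step that follows it also treats $w_\perp^\top x$ as having the same law for both values of $x_0^{(i)}$, which can fail even under (b). Our quadratic bounds need only conditional moments.

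**What remains open?** When $\bar\alpha_t>1/2$ and some three coordinates are dependent, the conclusion can fail, and we do not classify the cases in which it survives. In particular, we cover parity on exactly three bits only under (a). We also do not estimate the constant $c$ in Theorem 4.3. It may be small, so the counterexample does not conflict with the high LDR values observed in experiments.

## 6 Conclusion

Local generation bias in the surrogate dynamics comes down to an extremal problem for halfspaces. With enough noise, or with three-wise independence, every optimal neuron reads a single coordinate and the LDR tends to one. With pairwise independence alone, a neuron that reads every coordinate can outgrow all the local ones.

## A Appendix

### A.1 Proof of the Training Bias (Theorem 4.2)

Fix an output coordinate $i$. The *state* of a neuron $(a,w,b)$ is
$$(\eta,\hat w,\hat b)=\big(\operatorname{sgn}a,\ w/|a|,\ b/|a|\big).$$
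Its *mass* is $a^2$, and its *rate* is
$$\kappa(\eta,\hat w,\hat b)=\eta\,\hat w^{(i)}\Pr(\hat w^\top x+\hat b>0).$$
Initial states have full support on the compact space $\Omega=\{\pm1\}\times S^d$. The rate is continuous on $\Omega$ because $x$ has a density.

#### A.1.1 How a Neuron Grows

**Lemma A.1.** *For any $p_0$, each neuron's state stays in $\Omega$, its sign is constant, and its rate $\kappa(\tau)$ is nondecreasing. Moreover,*
$$e^{4\nu\kappa(0)\tau}\le \frac{a(\tau)^2}{a(0)^2}\le e^{4\nu\kappa(\tau)\tau}.$$

*Proof.* Let $z=(w,b)$. Integration by parts in $\xi^{(i)}$ gives
$$K(z):=\mathbb E\big[\xi^{(i)}\sigma(w^\top x+b)\big]=\nu\,w^{(i)}\Pr(w^\top x+b>0).\tag{1}$$
The function $K$ is $C^1$ away from $0$, since there $\Pr(w^\top x+b=0)=0$. It is positively homogeneous, so $z^\top\nabla K=K$.

The flow is $\dot a=2K$ and $\dot z=2a\nabla K$. Hence $a^2-\|z\|^2$ is constant, and $|a|=\|z\|$. By (1), $|\dot a|\le2|a|$, so $a$ neither vanishes nor blows up. Finally, $\nu\kappa=K/a$, so
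$$\frac{d}{d\tau}\log a^2=4\nu\kappa,\qquad \nu\dot\kappa=2\|\nabla K\|^2-2\frac{(z^\top\nabla K)^2}{\|z\|^2}\ge0.$$
Integrating gives both bounds. ∎

#### A.1.2 The Fastest Neurons Are Local

Define
$$H(b)=\Pr(x^{(i)}+b>0)=\tfrac12\Phi\Big(\frac{b+\alpha}{\nu}\Big)+\tfrac12\Phi\Big(\frac{b-\alpha}{\nu}\Big),\qquad\lambda=\max_{b\in\mathbb R}\frac{H(b)}{\sqrt{1+b^2}}.$$
Since $x^{(i)}$ is symmetric, $\lambda$ is the largest rate among states with $\hat w_\perp=0$, and both signs attain it.

Put $y=(1+\alpha)/\nu\ge1$, so that $(1-\alpha)/\nu=1/y$. Then $\Phi(1/y)-\frac12\ge\varphi(y)/y\ge1-\Phi(y)$. This gives $H(1)\ge3/4$, and therefore
$$\lambda\ge\frac{3}{4\sqrt2}>0.53.\tag{2}$$

**Lemma A.2.** *Under the hypotheses of Theorem 4.2, if $w^{(i)}>0$ and $w_\perp\ne0$, then*
$$w^{(i)}\Pr(w^\top x+b>0)<\lambda\,\|(w,b)\|.$$

Write $P=\Pr(w^\top x+b>0)$ and $\epsilon=x_0^{(i)}$. The claim is invariant under positive scaling of $(w,b)$.

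*Proof under (a).* Scale so that $\|w\|=1$, and put $u=w^{(i)}\in(0,1)$. If $P\le1/2$, the claim follows from (2), so assume $P>1/2$.

Let $Z=w^\top x_0$ and $h(v)=\Phi((\alpha v+b)/\nu)$. Then $P=\mathbb Eh(Z)$ and $H(b)=\mathbb Eh(\epsilon)$. Pairwise independence gives
$$\mathbb E[Z-\epsilon\mid\epsilon]=-(1-u)\epsilon,\qquad\mathbb E(Z-\epsilon)^2=2(1-u).$$
Since $\alpha\le\nu$, we have $|h''|\le\max_y|y\varphi(y)|=\varphi(1)<1/4$. Taylor's theorem at $\epsilon$ yields
$$P\le H(b)+(1-u)\frac{h'(-1)-h'(1)}2+\frac{1-u}4\le H(b)+\frac{1-u}2.$$
Hence $uP<P-\frac{1-u}{2}\le H(b)\le\lambda\sqrt{1+b^2}$. ∎

*Proof under (b).* Scale so that $w^{(i)}=1$. Put $D=w_\perp^\top x+b$ and $q=\|w_\perp\|^2+b^2>0$. We must show that $P<\lambda\sqrt{1+q}$.

Given $\epsilon$, the variable $D$ has a density and is independent of $\xi^{(i)}$. By (b), $\mathbb E[D^2\mid\epsilon]=q$. With $\psi_\pm(s)=\Phi((\sqrt s\pm\alpha)/\nu)$, we have
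$$P=\mathbb E\,\Phi\Big(\frac{D+\alpha\epsilon}\nu\Big)\le\mathbb E\,\psi_\epsilon(D^2).\tag{3}$$
We bound each $\psi_\pm$ by a tangent line. The function $\psi_+$ is concave and increasing, so each of its tangents lies above it and has intercept at most $1$.

The tangent to $\psi_-$ at $s>0$ has intercept
$$A(s)=\psi_-(s)-s\psi_-'(s)=\Phi(-y)-\tfrac12\rho\,\varphi(y),\qquad\rho=\frac{\sqrt s}\nu,\quad y=\frac\alpha\nu-\rho.$$
Here $dA/d\rho=\frac12\varphi(y)(1-\rho y)$. Wherever this derivative is nonpositive, we have $y>0$ and $\rho\ge1/y$, so
$$A\le\Phi(-y)-\frac{\varphi(y)}{2y}\le\Phi(-1)-\frac{\varphi(1)}2<0.05.$$
The middle inequality holds because $\Phi(-y)-\varphi(y)/(2y)$ has derivative $\frac12\varphi(y)(y^{-2}-1)$. Thus $A$ increases strictly once it reaches $0.05$. It does reach this value, since $A(s)\to1$ as $s\to\infty$.

Let $s_1$ be the smallest $s\ge q$ with $A(s)\ge0.05$. Then $A(s)<A(s_1)$ for $0<s<s_1$, and $A(s)>A(s_1)$ for $s>s_1$. Since
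$$\frac{d}{ds}\,\frac{\psi_-(s)-A(s_1)}{s}=\frac{A(s_1)-A(s)}{s^2},$$
the quotient being differentiated has its unique maximum at $s_1$, where it equals $\psi_-'(s_1)$. So the tangent at $s_1$ lies strictly above $\psi_-$ at every other $s>0$.

Let $L$ be the average of the tangents to $\psi_+$ and $\psi_-$ at $s_1$. By (3) and $\mathbb E[D^2\mid\epsilon]=q$, we get $P<L(q)$. Also,
$$L(s_1)=H(\sqrt{s_1})\le\lambda\sqrt{1+s_1}.$$
If $s_1=q$, we are done. Otherwise $A(s_1)=0.05$, so $L(0)\le0.525<\lambda$. The line $L$ is then below the concave function $\lambda\sqrt{1+s}$ at both $0$ and $s_1$, and hence also at $q$. ∎

#### A.1.3 From Growth Rates to the LDR

*Proof of Theorem 4.2.* Apply Lemma A.2 to $x_0$ for positive neurons. For negative neurons, apply it to $-x_0$ and $(-w,b)$, noting that $-x_0$ satisfies the same hypotheses. It follows that $\max_\Omega\kappa=\lambda$, and that every maximizer has $\hat w_\perp=0$. By (2), a maximizer also has $\eta\hat w^{(i)}>1/2$ and is active with probability above $1/2$. The latter forces $\hat b>0$.

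Put $\gamma=\sqrt{c/(d+64)}<1/8$. The open set
$$U=\big\{(\eta,\hat w,\hat b)\in\Omega:\ \eta\hat w^{(i)}>\tfrac12,\ \ \|\hat w_\perp\|<\gamma\hat b\big\}$$
contains all maximizers. By compactness, there is $\delta>0$ with $\kappa\le\lambda-2\delta$ outside $U$. We choose one $\delta$ for all $i$.

Call a neuron a *leader* if its initial rate exceeds $\lambda-\delta$. By Lemma A.1, leaders remain in $U$ forever. Leaders of each sign occur with positive probability. By the law of large numbers, there is therefore $p>0$ such that the following event has probability tending to one: for every $i$, the leaders of each sign carry at least a fraction $p$ of the initial mass $W=\sum_ja_j(0)^2$. Neither $p$ nor $\delta$ depends on $m$ or $\sigma_{init}$. We work on this event and take
$$\tau>t_c:=\frac{1}{4\nu\delta}\log\frac1{p\gamma}.$$

Fix an input with $\|x\|\le1/\gamma$ that lies on none of the activation hyperplanes. Choose a sign $\eta$ with $\eta x^{(i)}\ge0$. Every neuron in $U$ with this sign is active, because
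$$\hat w^\top x+\hat b\ge\hat b-\|\hat w_\perp\|/\gamma>0.$$
Let $G$ be the mass of the active neurons in $U$, and let $B$ be the mass of all neurons outside $U$. Lemma A.1 gives
$$G\ge pWe^{4\nu(\lambda-\delta)\tau},\qquad B\le We^{4\nu(\lambda-2\delta)\tau}\le\gamma G.$$
Since $\nabla s^{(i)}_\theta(x)=\sum_{j\text{ active}}a_j^2\,\eta_j\hat w_j$, we obtain
$$\partial_is^{(i)}_\theta\ge\frac G2-B\ge\frac G4>0,\qquad\|\nabla_\perp s^{(i)}_\theta\|\le\gamma G+B\le8\gamma\,\partial_is^{(i)}_\theta.$$

Square the last inequality and sum over $i\in\mathcal R$. This shows that the ratio defining the LDR is at least $1-64\gamma^2$ at $x$. Since $\mathbb E\|x\|^2=d$, Markov's inequality gives $\Pr(\|x\|\le1/\gamma)\ge1-d\gamma^2$. Therefore
$$LDR(\theta(\tau),\mathcal R)\ge(1-d\gamma^2)(1-64\gamma^2)>1-c.\qquad∎$$

### A.2 Proof of the Counterexample (Theorem 4.3)

Under $p_0^\star$, the coordinate sum has mean $0$ and second moment $(d^2+d)/(d+1)=d$. The coordinates are exchangeable, so their means and pairwise correlations vanish. For $\pm1$ variables, this is Assumption 4.1. From now on, $i=1$ and $\nu=0.01$.

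#### A.2.1 A Neuron That Outgrows Every Local One

**Lemma A.3.** *For all sufficiently large odd $d$, $\max_\Omega\kappa>\lambda$.*

*Proof.* Let $b$ attain the maximum defining $\lambda$. It does not depend on $d$. Put $y_\pm=(b\pm\alpha)/\nu$. The first-order condition for $b$ is
$$\varphi(y_+)+\varphi(y_-)=\frac{2\nu bH(b)}{1+b^2}=\frac{2\nu\lambda b}{\sqrt{1+b^2}}.\tag{4}$$

We first locate $b$. Testing the bias $1.03$ gives $\lambda>\Phi(3)/1.436>0.69$. A bias at most $1/2$ gives a value below $0.51$. A bias in $[1/2,\alpha]$ gives at most $0.75/\sqrt{1.25}<0.68$. Hence $b>\alpha$ and $y_+>199$, so $\varphi(y_+)$ and $1-\Phi(y_+)$ are below $10^{-100}$. The right side of (4) exceeds $0.02\cdot0.69\cdot0.7>0.0096$, whereas $\varphi(2.75)<0.0091$. Therefore
$$0<y_-<2.75,\qquad1-\Phi(y_-)>1-\Phi(2.75)>0.0029.\tag{5}$$

Let $v=1/d$. Consider the positive neuron with weight $w=e_1+2v(1,\dots,1)$ and bias $b-2\alpha v$. Then $w^{(1)}=1+2v$ and $\|w\|^2=1+8v$.

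Given any $x_0$ with coordinate sum $1$, the preactivation is Gaussian with mean $\alpha x_0^{(1)}+b$ and variance $\nu^2(1+8v)$. Such vertices with $x_0^{(1)}=1$ have total probability $1/2$. Those with $x_0^{(1)}=-1$ have total probability $\frac12-\frac1{d+1}\ge\frac12-v$. The rate of this neuron is thus at least
$$F(v)=\frac{1+2v}{\sqrt{1+8v+(b-2\alpha v)^2}}\left[\frac12\Phi\Big(\frac{y_+}{\sqrt{1+8v}}\Big)+\Big(\frac12-v\Big)\Phi\Big(\frac{y_-}{\sqrt{1+8v}}\Big)\right].$$
Since $F(0)=\lambda$, it suffices to show that $F'(0)>0$. Differentiation gives
$$\frac{F'(0)}{\lambda}=2-\frac{4-2\alpha b}{1+b^2}-\frac{\Phi(y_-)+2y_+\varphi(y_+)+2y_-\varphi(y_-)}{H(b)}.$$
By (4),
$$y_+\varphi(y_+)+y_-\varphi(y_-)=\frac{2b(b-\alpha)H(b)}{1+b^2}+\frac{2\alpha}\nu\varphi(y_+).$$
Substituting this, and using $1+b^2-2\alpha b=\nu^2(1+y_-^2)$, we find
$$\frac{F'(0)}{\lambda}=\frac{\Phi(y_+)-\Phi(y_-)-8\alpha\varphi(y_+)/\nu}{2H(b)}-\frac{3\nu^2(1+y_-^2)}{1+b^2}.$$
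By (5), the first fraction exceeds $0.0014$. The second is less than $3\cdot10^{-4}(1+2.75^2)/1.99<0.0013$. ∎

#### A.2.2 The LDR Stays Away from One

It remains to rule out cancellation among the nonlocal parts of different neurons.

*Proof of Theorem 4.3.* Choose $\delta>0$ with $\max_\Omega\kappa>\lambda+3\delta$. With probability tending to one, some neuron starts with rate above $\lambda+3\delta$. On this event, Lemma A.1 shows that the neurons with current rate at most $\lambda+2\delta$ carry a vanishing fraction of the mass as $\tau\to\infty$. Put $\mu_j=a_j^2/\sum_ka_k^2$. Since $|\kappa|\le1$, we have $\sum_j\mu_j\kappa_j\ge\lambda+\delta$ for all large $\tau$.

The normalized output
$$f(x)=\frac{s^{(1)}_\theta(x)}{\sum_ka_k^2}=\sum_j\mu_j\eta_j\,\sigma(\hat w_j^\top x+\hat b_j)$$
is $1$-Lipschitz and satisfies $|f(0)|\le1$. By (1), $\mathbb E[\xi^{(1)}f(x)]=\nu\sum_j\mu_j\kappa_j$. The function $f(x^{(1)}e_1)$ is an average of signed local neurons whose parameter vectors have norm at most one. Hence $\mathbb E[\xi^{(1)}f(x^{(1)}e_1)]\le\nu\lambda$. For all large $\tau$, therefore,
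$$\mathbb E\big[\xi^{(1)}\big(f(x)-f(x^{(1)}e_1)\big)\big]\ge\nu\delta.\tag{6}$$

Let $c_0$ be the infimum of $\mathbb E\|\nabla_\perp f(x)\|^2$ over all $1$-Lipschitz functions $f$ that satisfy $|f(0)|\le1$ and (6). It does not depend on $m$, $\tau$ or the initialization. We claim that $c_0>0$.

Suppose not. By the Arzelà–Ascoli theorem, a minimizing sequence has a subsequence converging locally uniformly to some $f_\infty$. By dominated convergence, $f_\infty$ satisfies (6). The density of $x$ is continuous and positive, so $\nabla_\perp f\to0$ in $L^2_{\mathrm{loc}}$ along this subsequence. Thus $\nabla_\perp f_\infty=0$ in the sense of distributions, and $f_\infty$ depends only on $x^{(1)}$. This contradicts (6).

Finally, the normalized output has $\|\nabla f\|\le1$. For all large $\tau$, this gives
$$1-LDR(\theta(\tau),\{1\})\ge\mathbb E\|\nabla_\perp f(x)\|^2\ge c_0.$$
Taking $c=c_0/2$ completes the proof. ∎
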